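# Connectivity-Preserving Swarm Teleoperation With Locally Switched Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teleoperated swarm that keeps one spanning tree cannot follow a command that stretches an edge of that tree beyond the communication radius. This paper determines the worst-case time cost of connectivity when the tree may be switched. The robots are labelled points in obstacle-free $\mathbb R^n$, with communication radius $r$, speed limit $v$, bounded actuation, and a common clock and frame. Collisions are not modelled. Suppose that the current and the commanded formation are each connected with range margin $\epsilon>0$, and that no robot is sent farther than $d\ge r$. Then the command can be executed, without losing connectivity, in $O(d/\epsilon)$ synchronous steps of length at most $r$. Each robot plans its trajectory from the starts and targets of the robots within distance $O(dr/\epsilon)$. The constants depend only on $n$, and not on the number $N$ of robots. Conversely, if $\epsilon\le r/8$ and $N\ge dr/\epsilon^2$, some commands take time $\Omega(dr/(\epsilon v))$ under every controller.

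## I. Introduction

Swarm teleoperation lets one person direct many robots. Haptic commands are passed to a team through virtual kinematic points in [1]. The distribution of a team is shaped by time-varying densities in [2], and a formation is flown as a virtual rigid body in [3]. When the communication range is limited, such commands compete with the need to stay connected. Yang, Constantinescu and Shi [4] preserve a spanning tree under a bounded user force, provided that its edges start with a range margin $\epsilon$. They add delays in [5]. Switching spanning trees and limited actuation are both left open in [4]. Behind them lies a basic question: how much of the operator's freedom and speed must be given up for connectivity?

Existing methods answer this only in part. Those that preserve a prescribed graph [1], [4]–[6] exclude every formation that does not contain it. Control of the algebraic connectivity [7] lets links break, but relies on estimating a global quantity. Distributed re-parenting rules rearrange a spanning tree in [8], and the planner of [9] optimizes trajectories without prescribing any link. To my knowledge, none of these works bounds the delay that connectivity imposes on an arbitrary command. The closest bounds concern collision-free motion on a grid. Without connectivity, time proportional to the largest displacement suffices [10]. Fekete et al. obtain the same order with connectivity, for unlabelled [11] and labelled [12] robots, by central planning for sufficiently thick shapes. They also show that exchanging neighbours in a line of $N$ grid robots takes time $\Omega(\sqrt N)$ [12].

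The main contribution of this paper is to show that, for point robots in free space, the margin assumed in [4] removes all dependence on the size and shape of the swarm. Any formation that is connected with margin $\epsilon$ can be reached from any other. For a displacement bound $d\ge r$ and fixed robot parameters, the worst-case slowdown relative to free flight is of order exactly $r/\epsilon$. This order is attained without knowledge of $N$, of the algebraic connectivity, or of any global spanning tree. The construction first converts the margin into spare robots. It then replaces the old network by the new one at many places at once. The key step is an exchange argument showing that very few edges need support from spare robots, and that these edges can be found locally and in advance. Temporary supporting structures are used in [11], [12], and the lower bound adapts the line example of [12].

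## II. Problem Formulation

Let the robots $\mathcal V=\{1,\dots,N\}$ be Euler–Lagrange systems with positions $z_i\in\mathbb R^n$:
$$
M_i(z_i)\ddot z_i+C_i(z_i,\dot z_i)\dot z_i=u_i,\qquad \|u_i\|\le\bar u,\quad \|\dot z_i\|\le v. \tag{1}
$$
Two standard properties are assumed, with constants common to all robots:

- **P.1** $0\prec M_i(z)\preceq\lambda I$.
- **P.2** $\|C_i(z,w)w\|\le c\|w\|^2$.

As in [4], robots may coincide. Two robots are *linked* if their distance is at most $r$. A configuration is *$\rho$-connected* if the pairs at distance at most $\rho$ form a connected graph, and *connected* if it is $r$-connected.

Four known facts will be used.

- **L.1** (Sekanina [13]) The vertices of a finite tree can be listed so that consecutive ones are at most three edges apart.
- **L.2** (Haxell [14]) If a graph has maximum degree at most $D\ge1$ and its vertices are partitioned into classes of size at least $2D$, then some independent set contains one vertex of each class.
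- **L.3** (Hall [15]) Finitely many sets have distinct representatives if every $j$ of them contain at least $j$ elements in total.
- **L.4** A $\rho$-connected configuration has a spanning tree with edge lengths at most $\rho$ and degrees at most $\Delta=\Delta(n)$.

For L.4, take a Euclidean minimum spanning tree of the distinct positions, whose edges meet at angles of at least $60^\circ$, and attach coincident robots as paths.

The swarm rests at $x=(x_i)$, and the operator commands the formation $y=(y_i)$.

**Assumption 1.** Both $x$ and $y$ are $(r-\epsilon)$-connected, where $0<\epsilon<r$. They need not share any link.

**Assumption 2.** For some $d\ge r$, $\|x_i-y_i\|\le d$ for all $i$. The robots know $r,\epsilon,d$, their own dynamics and the common bounds above. They share a clock and a coordinate frame.

**Problem 1.** Bring the swarm to rest at $y$ as quickly as possible, subject to (1), while keeping it connected at all times.

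**Definition 1.** A *move* takes all robots along straight segments with a common time law, such that the edges of some spanning tree are links at both the start and the end. A *step* is a move whose segments have length at most $r$. A *plan* is a sequence of steps.

By convexity, the tree stays linked throughout a move. A move of length at most $jr$ therefore splits into $j$ steps. Plans can be run backwards.

**Definition 2.** A planner has *information radius* $R$ if robot $i$ can compute its whole trajectory from the known parameters and the triples $(j,x_j,y_j)$ with $\|x_j-x_i\|\le R$.

These triples are taken to be available when the motion starts. The time for delivering them and for computing is not counted.

## III. Main Results

The first proposition reduces Problem 1 to counting steps.

**Proposition 1.** *System (1) can execute any step, from rest to rest, in time*
$$
h=\max\left\{\frac{3r}{2v},\ \sqrt{\frac{6\lambda r+9cr^2/4}{\bar u}}\right\}.
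$$

*Proof.* Use the time law $3(t/h)^2-2(t/h)^3$. Speeds are at most $3r/(2h)$ and accelerations at most $6r/h^2$. By P.1 and P.2, the required force is at most $\bar u$. ∎

From now on, scale lengths so that $r=1$, except in the statements of the final results. Put
$$
g=2^n,\quad k=\lceil g/\epsilon\rceil+1,\quad m=\max\{\lceil d\rceil,m_0\},\quad b=\beta m,\quad K=8k\gamma b .
$$
The positive integers $m_0,\beta,\gamma$ and all constants in $O(\cdot)$ depend only on $n$. Thus $K=O(d/\epsilon)$.

A length is *short* if it is $O(m)$ with a constant independent of $\beta$ and $\gamma$. Only finitely many such constants occur. Choose $\beta$ larger than all of them, so that short lengths are at most $b$. The values of $\gamma$ and $m_0$ come from Lemma 3 and Proposition 3, independently of $\beta$.

A robot is *located* at its initial position, and a set of robots at the location of its lowest-indexed member. A construction is *local* if its output at each location is determined by the triples within distance $O(K)$. A bounded number of successive local constructions is local. Free choices are settled by robot indices. Every operation is padded to its worst-case number of steps, which keeps the robots synchronized.

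Locality will come from one device. Tile $\mathbb R^n$ by cubes of side $\Lambda$, a sufficiently large constant multiple of $K$. Colour them with $g$ colours by the parities of their integer coordinates. Cubes of equal colour are at least $\Lambda$ apart. The colours are treated in turn, and all cubes of one colour are treated in parallel, each using only what lies within $\Lambda/3$ of it.

The next lemma replaces a global spanning tree. It is in the spirit of local sparse spanning graphs [16].

**Lemma 1.** *Let $G$ be a connected, locally constructed graph in which vertices at most $s$ edges apart are located within $O(K)$ of each other. Its vertices can be locally partitioned into subtrees with the following properties.*

1. *Each subtree has diameter at most $2s$. It has at least $s$ vertices unless it spans $G$. If $G$ has bounded degree, it has $O(s)$ vertices.*
2. *A local set of* connecting edges *of $G$ joins the subtrees into a connected graph. Each is charged to one of the two subtrees that it joins, and no subtree is charged more than $g$ times.*

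*Proof.* If $G$ has fewer than $s$ vertices, take one spanning tree. Otherwise, choose greedily, colour by colour, a maximal family of disjoint connected sets of $s$ vertices. Each remaining component has fewer than $s$ vertices. Add it to an adjacent chosen set, and take a spanning tree of each enlarged set.

Keep deleting tree edges that have at least $s$ vertices on both sides. In a resulting tree, direct every edge away from a side with fewer than $s$ vertices. All branches at a sink then have fewer than $s$ vertices, which proves 1.

For each cube, the edges located in it that join different subtrees form a multigraph on the subtrees. Keep a rooted spanning forest of this multigraph, and charge each edge to its child end. A subtree is incident with edges from at most $g$ cubes, which proves 2. ∎

The margin is now turned into spare robots. Since robots are labelled, the same ones must be freed in $x$ and in $y$.

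**Lemma 2.** *Let $N\ge2^gK$. One can locally partition $\mathcal V$ into a set $W$ with $|W|\ge K$ and into* $x$-crews *and* $y$-crews *of $\gamma b$ robots each. One can also locally construct connected configurations $x',y'$ of $W$, within $O(1)$ of $x,y$, such that the following hold.*

1. *A local plan of $O(K)$ steps leads from $x$ to a state with $W$ at $x'$. In this state, each $x$-crew sits on one robot of $W$, its* home. *Each member $i$ of a $y$-crew sits on a robot of $W$ within $O(1)$ of $x_i$.*
2. *Each $x$-crew has a* route, *a list of $K$ to $2K$ robots that includes its members. In $x$, consecutive entries are $O(1)$ apart, and the first is within $O(1)$ of the home. Every robot is on at most $g$ such routes, and every robot of $W$ is on at least one.*
3. *Items 1 and 2 also hold with $x$ and $y$ interchanged.*
4. *Every robot $i$ has a* proxy *$\pi(i)\in W$ with $\|x_i-x_{\pi(i)}\|=O(1)$. Each robot is the proxy of $O(1)$ robots.*

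*The $O(1)$ bounds do not depend on $\beta$ or $\gamma$.*

*Proof.* Treat the colours in turn. After $j$ colours, let $U$ be the set of robots not yet freed. Two configurations of $U$ are maintained, one reached from $x$ and one from $y$. They are $(1-\epsilon+j\epsilon/g)$-connected and lie within $2j$ of $x$ and $y$, respectively. Each robot of $U$ occupies its own *site*. Freed robots sit on sites and move with them. Each colour will free at most half of $U$, so $|U|\ge K$ throughout.

Let $Q$ be a cube of the next colour. Its *window* consists of the robots of $U$ located within $\Lambda/3$ of it. In each configuration, join the window robots at distance at most $1-\epsilon+j\epsilon/g$, and apply L.4 to the components. This gives an $x$-forest and a $y$-forest.

*Chains.* Root each tree at a leaf. Put $\varphi(i)=0$ if $i$ has no child. Otherwise put
$$
\varphi(i)=\Big(1+\min_{i'\text{ child of }i}\varphi(i')\Big)\bmod k .
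$$
Call $i$ *marked* if $\varphi(i)=0$. By induction, $\varphi(i)$ is the distance from $i$ down to the nearest mark. Hence two marks on a downward path are at least $k$ edges apart. Join each unmarked $i$ to a child with value $\varphi(i)-1$. This partitions the tree into upward paths $i_0,\dots,i_l$ with $l<k$, called *chains*, in which only $i_0$ is marked.

*Selection.* A tree containing a robot located in $Q$ has at least $K$ vertices, because $U$ is connected and $\Lambda$ is large. List its vertices by L.1, and cut the list into segments of $K$ to $2K$ entries. The segments containing a robot located in $Q$ are the routes.

In each route, take $\gamma b$ disjoint classes of $8k$ robots. Regard the classes from the two forests as lying in two separate copies of the window. Join two elements if their robots lie in a common chain of either forest. All degrees are below $4k$. By L.2, one robot can be selected from each class so that the selections are distinct and no chain contains two. The selections of a route form its crew. In total, this colour selects at most $|U|/(4k)$ robots.

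*Freeing.* Do the following in each configuration. Call a mark *active* if its chain contains a selected robot. For each active non-root mark $i_0$, let $w$ be the vector from $i_0$ to its parent. Displace every vertex $l$ levels below $i_0$, for $0\le l\le k-1$, by
$$
\Big(1-\frac{l}{k-1}\Big)w .
$$
An active root is a leaf, and simply moves onto its neighbour.

The spacing of the marks ensures that no vertex is displaced twice and that the parent of an active mark stays fixed. Thus the site of each active mark merges with a neighbouring site. Every other tree edge grows by at most $1/(k-1)\le\epsilon/g$. All displaced robots are located within $O(K)$ of $Q$, so for large $\Lambda$ none has a link leaving the window. The displacement is therefore a step, and the remaining sites are $(1-\epsilon+(j+1)\epsilon/g)$-connected.

Suppose that $i_a$ is the selected robot of a chain. If $a=0$, it is already redundant. Otherwise, $i_0$ now shares the site of $i_1$. Let $i_1,\dots,i_{a-1}$ step up the chain by one site, one after another. Every site stays occupied, and $i_a$ becomes redundant. Each remaining site now holds exactly one unselected robot of $U$, and no robot has moved farther than $2$.

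Finally, in the configuration reached from $x$, each new $x$-crew walks along its tree to the site of the first entry of its route. The new $y$-crews do the same in the other configuration. This takes $O(K)$ steps. After $g$ colours, let $W=U$. Items 1–3 follow.

For item 4, follow the site that starts at $x_i$ through all mergers, and let $\pi(i)$ be its final occupant in $W$. Then $\|x_i-x_{\pi(i)}\|\le3g$. Each final site arises from at most $(\Delta+1)^g$ initial sites. ∎

Divide each crew into $\gamma$ *squads* of $b$ robots. A squad *spans* a short segment $[p,q]$ by occupying the points $p+(l/b)(q-p)$, $l=1,\dots,b$. It can keep doing so while the endpoints perform a move, provided that the segment stays short. A squad *hops* between two resting robots at short distance by spanning the segment and contracting onto its far end. A hop takes $O(m)$ steps, and other robots may ride on a member of the squad.

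Call two robots *near* if they are joined by a sequence of $O(k)$ robots whose consecutive distances in $x$ are short. The intermediate robots can be replaced by their proxies. So a squad can travel between near robots in $O(K)$ steps, whenever these robots and $W$ rest at short distance from their initial positions. Taking every $m$-th entry shows that the robots of a route are near one another and near the home.

Fix one of the two kinds of crew. Make each robot $i$ a *client* of one crew whose route contains $\pi(i)$. A crew then has at most $c_1K$ clients, all near its home. Here $c_1$ is an integer independent of $\beta$ and $\gamma$.

**Lemma 3.** *Consider a local list of tasks. Suppose that each has a* sponsor, *a set of at least $K$ mutually near robots, and that no robot lies in the sponsors of more than $c_2$ tasks. If $\gamma\ge gc_1c_2$, the tasks can be locally assigned to distinct squads, each with its home near the sponsor of its task.*

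*Proof.* Reserve $c_1c_2$ squads of every crew for each colour. Sponsors located in different cubes of one colour contain no clients of a common crew, so the cubes can be treated separately. Any $j$ tasks have at least $jK/c_2$ robots in their sponsors. These are clients of at least $j/(c_1c_2)$ crews, which have at least $j$ reserved squads. Apply L.3. ∎

The value $c_2=g(g+2)+g+3$ suffices below. This fixes $\gamma$.

For the next two propositions, let $W\subseteq U\subseteq\mathcal V$. The crews of one kind lie outside $U$ and sit at their homes. All other robots outside $U$, and all unused squads, ride on robots of $U$. Three definitions are needed.

- A configuration $p$ of $U$ is *admissible* if it is connected and locally constructed, and all distances $\|p_i-x_i\|$ are short.
- A *block partition* for $p$ is a local partition of $U$ into sets that are connected in $p$, have short diameter, and contain at least $m$ robots each.
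- A *transfer* from $p$ to $q$ is a local plan of $O(K)$ steps that takes $U$ from $p$ to $q$ and returns the crews to their homes.

The following proposition is the core of the paper.

**Proposition 2.** *Let $p,q$ be admissible, with block partitions $\mathcal A,\mathcal B$. Suppose that each block of $\mathcal B$ shares robots with $O(1)$ blocks of $\mathcal A$. Suppose also that some links of $q$ form a locally constructed, connected graph of bounded degree on $\mathcal B$. Then there is a transfer from $p$ to $q$.*

*Proof.* **Step 1: the network.** Apply Lemma 1 with $s=K/m=O(k)$ to the graph that the links of $p$ form on $\mathcal A$. Call the subtrees *parts* and their edges *inner edges*. Represent each inner or connecting edge by one link of $p$.

Apply Lemma 1 with the same $s$ to the given graph on $\mathcal B$, and call these subtrees *districts*. Each part and each district contains at least $K$ mutually near robots. A district has $O(k)$ blocks. In each district $D$, choose a robot $i_D$.

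Let $G$ be the multigraph whose vertices are the blocks of $\mathcal A$ and the districts. Its edges are the inner edges, the connecting edges between parts, and an *anchor edge* from each $D$ to the block of $\mathcal A$ that contains $i_D$. This graph is connected.

**Step 2: the schedule.** There is one phase per colour. In it, the districts located in cubes of that colour are built in parallel. District $D$ builds its blocks in depth-first order, starting with the block of $i_D$.

Each block $B\in\mathcal B$ has a point called its *gate*. For the first block it is $q_{i_D}$. For a later block it is the target of an already placed robot of $D$ that is linked in $q$ to $B$.

Before building $B$, the district examines the blocks $A\in\mathcal A$ that share robots with $B$, one per round. It *captures* each one that has not yet been captured, with ties between districts settled by index. For a block $A$ captured in this way, let $o(A)$ be the gate of $B$. Every block of $\mathcal A$ is captured exactly once.

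**Step 3: the exchanges.** The following updates of $G$ are computed before any robot moves. For a cube $Q$, consider the parts that share robots with its districts. Let $G_Q$ consist of all current edges incident with blocks of these parts. For large $\Lambda$, the graphs $G_Q$ of one colour are disjoint.

Process the captures in time order, and simultaneous ones by index. When a district $D$ of $Q$ captures $A$, add a *capture edge* $DA$. If it closes a cycle in $G_Q$, choose such a cycle and delete its other edge at $A$. If the deleted edge is inner, call it the *pointer* of $A$.

Only edges on cycles are deleted, so $G$ stays connected. No capture edge is deleted, since $A$ has just one. Different blocks have different pointers.

**Step 4: counting the edges that need squads.** A block lacks a pointer in two cases. In the first, its capture deleted a connecting edge or an anchor edge. Charge the block to that connecting edge, or to the district of that anchor edge.

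In the second case, its capture closed no cycle in $G_Q$. At the start of the phase, $G$ is connected. So each block $A$ of the relevant parts is joined by surviving inner edges to an edge that is not inner. Let $t(A)$ be that edge if it is a connecting edge, and its district otherwise.

During the phase, the components of $G_Q$ only merge. Thus $A$ stays in the component of $t(A)$, where an edge is identified with its endpoints. If the capture of $A$ by $D$ closes no cycle, it merges the components of $D$ and $t(A)$. The pairs $\{D,t(A)\}$ from all such captures therefore form a forest. Root this forest, and charge each of these captures to the child end of its pair.

Over all phases, each district and each connecting edge receives at most $g+1$ charges. All come from blocks near it.

A part is a tree, and its pointers are distinct edges of that tree. Hence it has fewer non-pointer inner edges than blocks without pointers. Match these edges to distinct such blocks, and let them inherit the charges.

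Call the connecting edges, anchor edges and non-pointer inner edges *supported*. Create one task for each supported edge, and one building task for each district. A district sponsors its building task, its anchor edge and the edges charged to it. A part sponsors its at most $g$ connecting edges and the edges charged to them. Lemma 3 applies with the stated $c_2$, and the assigned squads reach their tasks in $O(K)$ steps.

**Step 5: the motion.** Between rounds, define a point $\zeta_i$ for each robot $i$ in a block $A\in\mathcal A$. If $A$ has been captured, put $\zeta_i=o(A)$. Otherwise, follow pointers from $A$. They are distinct edges of a tree, so the walk cannot cycle. If it first enters a captured block $A'$ through a link ending at $j\in A'$, put
$$
\zeta_i=p_i+o(A')-p_j. \tag{2}
$$
If it stops at an uncaptured block without a pointer, put $\zeta_i=p_i$. The robots of uncaptured blocks are kept at these points.

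Two facts follow. First, $\|\zeta_i-p_i\|$ is always short, because $o(A')$ is the gate of a block that shares a robot with $A'$. Second,
$$
\zeta_i-\zeta_j=p_i-p_j\quad\text{if the link }(i,j)\text{ is the pointer of an uncaptured block}. \tag{3}
$$

The squad of a supported link $(i,j)$ spans $[\zeta_i,\zeta_j]$ throughout. The squad of an anchor edge spans $[\zeta_{i_D},q_{i_D}]$, so $q_{i_D}$ is occupied from the outset. The building squad starts there and follows the depth-first tour by hops. At the gate of a new block $B$, it does the following.

*(a) Capture.* To capture $A$, the squad first spans the segment from the gate to a robot of $A$. Then, in one move, all robots of previously uncaptured blocks go from their old points $\zeta_i$ to their new ones. The block $A$ and the squad both contract onto the gate.

The swarm stays connected during this move because it realizes the graph $G$ as it is after the round. Each vertex of $G$ is represented by a connected set:

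- an uncaptured block is translated;
- a block being captured contracts to a point;
- a block captured earlier is represented by the resting, occupied point $o(A)$;
- a district consists of its occupied point $q_{i_D}$ and its built blocks.

Each edge of $G$ is realized too. Supported edges and new capture edges are spanned by squads. An old capture edge is realized because $o(A)$ belongs to the district. Every other surviving edge is the pointer of a block that is still uncaptured. By (3), it is a link at both ends of the move.

*(b) Collect.* Every robot of $B$ now sits at one of $O(1)$ points $o(A)$, each at short distance from the gate. The squad fetches these robots by $O(1)$ hops. The points $o(A)$ remain occupied by placed robots or by anchor squads.

*(c) Build.* The robots of $B$ move from the gate to their targets. This is a move, because $B$ is connected in $q$ and linked to the gate.

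Each block takes $O(m)$ steps, so the $g$ phases take $O(km)=O(K)$ steps. At the end, $U$ is at the connected configuration $q$. The squads contract and hop home.

Every choice above is local. Pointer walks stay inside one part, so the trajectories given by (2) are local as well. ∎

In a dense swarm, one block may share robots with many others. The next result removes the hypotheses on blocks. It uses the classical fact that $j$ points in a fixed ball have a spanning tree of length $o(j)$; see Few [17].

**Proposition 3.** *There is a transfer between any two admissible configurations $p,q$.*

*Proof.* Apply Lemma 1 with $s=m$ to the link graph of $p$. This gives a block partition $\mathcal A$ with diameters at most $2m$. Tile space by *cells* of side $m$, and assign each block to the cell containing its lowest-indexed robot in $p$.

Call two cells *neighbours* if their centres are within $(5+\sqrt n)m$. Linked blocks belong to neighbouring cells. A cell has at most $\nu=\nu(n)$ neighbours, including itself. Call it *crowded* if it has at least $\mu$ blocks, where $\mu$ is chosen next.

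For a crowded cell, form a set $Z$ of points. It contains the centres of the crowded neighbours, and the position of one robot from every block of an uncrowded neighbour. Then $|Z|\le\nu\mu$, and $Z$ lies in a ball of radius $R=O(m)$, with a constant independent of $\mu$.

By volume comparison, any $j\ge2$ points in this ball include two within $4Rj^{-1/n}$. Join such a pair, discard one of the two points, and repeat. This gives a tree on $Z$ of length at most
$$
4R\sum_{j=2}^{\nu\mu}j^{-1/n}\le\frac{\mu m}{2},
$$
if $\mu=\mu(n)$ is large enough. Set $m_0=2\nu$. Subdividing the edges gives a connected set that contains $Z$ and has at most $\nu\mu+\mu m/2\le\mu m$ points.

Define $p^*$ as follows. In each crowded cell, merge $\mu$ blocks and place their robots on this set, covering every point. Put the other blocks of the cell at its centre. Leave the blocks of uncrowded cells unchanged.

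Two blocks that were linked in $p$ remain joined. If both are unchanged, their link survives. Otherwise they are joined through a set $Z$. Hence $p^*$ is admissible.

The merged and unchanged blocks already form a connected link graph. It has bounded degree, since each cell contributes at most $\mu$ of these blocks, all at short distance from it. Attach the remaining blocks of each crowded cell to its merged block as a path. Each new block is a union of at most $\mu$ old ones. So Proposition 2 gives a transfer from $p$ to $p^*$. Construct $q^*$ and a transfer from $q$ to $q^*$ in the same way.

Now merge all blocks of each crowded cell. In the resulting block partitions for $p^*$ and $q^*$, every ball of short radius meets $O(1)$ blocks. The link graphs on blocks therefore have bounded degree. Since all $\|p_i^*-q_i^*\|$ are short, each block shares robots with $O(1)$ blocks of the other partition. Proposition 2 gives a transfer from $p^*$ to $q^*$. Concatenate $p\to p^*\to q^*\to q$, running the last transfer backwards. ∎

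The pieces can now be assembled.

**Theorem 1.** *For each dimension $n$ there is a constant $C$ with the following property. Under Assumptions 1 and 2, a planner with information radius $Cdr/\epsilon$ takes the swarm from $x$ to $y$ in at most $Cd/\epsilon$ steps. Consequently, Problem 1 is solvable in time $Chd/\epsilon$ for every $N$.*

*Proof.* Since $x$ is connected, each robot can decide whether $N<2^gK$ by counting the robots within distance $2^gK$. In that case every robot sees the whole swarm. Contract it to $x_1$, translate it to $y_1$, and expand it to $y$. This takes $O(N+d)=O(K)$ steps.

Otherwise, apply Lemma 2. Starting from $x$, reach the state of item 1. The members of the $y$-crews are still scattered, and are gathered next.

The *stops* of a $y$-crew are the proxies of every $m$-th entry of its route. There are $O(k)$ stops, consecutive ones are at short distance, and every member is at short distance from one. Let $U$ consist of $W$ and the $y$-crews. Using the $x$-crews, Proposition 3 places every member on such a stop of its own crew, with $W$ ending at $x'$.

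By Lemma 3, with the routes as sponsors, assign one squad of an $x$-crew to each $y$-crew. The squad visits the stops, collects the members, leaves them at their home, and returns to its own. This takes $O(k)$ hops.

Thus a local plan of $O(K)$ steps leads from $x$ to the state with $W$ at $x'$ and all crews at home. Symmetrically, one leads from $y$ to the state with $W$ at $y'$ and all crews at home. Proposition 3 with $U=W$ joins these two states. Run the first plan, then this transfer, then the second plan backwards. The number of steps and the information radius are both $O(K)$. Restore the length scale and apply Proposition 1. ∎

**Remark 1.** The plan tolerates tracking errors. Apply Theorem 1 with radius $r-\epsilon/2$ and margin $\epsilon/2$. Any servo with position errors below $\epsilon/4$ then keeps the required distances strictly below $r$, as in [4].

The next theorem shows that no controller is faster in order of magnitude, and that many tree switches are needed. It allows arbitrary trajectories, global information and unlimited forces.

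**Theorem 2.** *Let $0<\epsilon\le r/8$, $d\ge r$ and $N\ge dr/\epsilon^2$. There are formations satisfying Assumptions 1 and 2 for which every connected motion with speeds at most $v$ has duration*
$$
T\ge\frac{dr}{512\,\epsilon v}.
$$
*Suppose in addition that the motion consists of $s+1$ consecutive closed time intervals, on each of which a fixed spanning tree stays linked. If $1\le s\le r/(128\epsilon)$, then $T\ge Nr/(256\,sv)$.*

*Proof.* Scale to $r=v=1$, and let $\ell=\lfloor d\rfloor$. In $x$, place the robots on the first axis with spacing $1-\epsilon$. Split the first $2\ell\lfloor N/(2\ell)\rfloor\ge N/2$ robots into consecutive groups of $2\ell$. Obtain $y$ by exchanging the two halves of each group.

At each time, rank the robots by first coordinate, breaking ties by index. Let $\xi_j(t)$ be the coordinate of rank $j$. Each $\xi_j$ is 1-Lipschitz. Connectivity makes the slacks $1-(\xi_{j+1}-\xi_j)$ nonnegative. Their sum is at most $\epsilon N+2T$.

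Call rank $j$ *compressed* if $|\xi_{j'}-\xi_j|\le\frac34|j'-j|$ for some $j'\ne j$. The interval of ranks between $j$ and $j'$ then has slack at least $|j'-j|/4$. So the number of its ranks is at most eight times its slack. A minimal subfamily of these intervals with the same union covers each rank at most twice. Hence, at every time,
$$
\#\{\text{compressed ranks}\}\le16(\epsilon N+2T). \tag{4}
$$
No rank is compressed at time $0$ or $T$.

Sample the motion at $t_a=aT/S$, where $S=\lceil4T\rceil$ and $0\le a\le S$. Suppose that a robot has an uncompressed rank $j$ at $t_a$, and rank $j'$ at a later sample $t_{a'}$. Both the robot and $\xi_{j'}$ have speed at most one, so
$$
|\xi_{j'}(t_a)-\xi_j(t_a)|\le2(t_{a'}-t_a)\le\frac{a'-a}{2}.
$$
This forces $|j'-j|\le a'-a-1$. Apply it to the successive samples at which the robot is uncompressed. Each exchanged robot changes its rank by $\ell$, so it is compressed at no fewer than $\ell$ of the $S-1<4T$ interior samples. By (4),
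$$
N\ell/2\le64T(\epsilon N+2T).
$$
If $T<\ell/(256\epsilon)$, then $N\ge\ell/\epsilon^2$ makes the right side smaller than $N\ell/4+N\ell/512$, a contradiction. Since $\ell\ge d/2$, the first bound follows.

For the second bound, a robot of uncompressed rank $j$ can be linked only to ranks $j\pm1$. No other link joins a lower rank to a higher one. Deleting this robot from a linked spanning tree therefore leaves components of sizes $j-1$ and $N-j$. So the tree determines its rank up to the reflection $j\mapsto N+1-j$.

If a robot with initial rank $j$ is uncompressed at all $s$ switching instants, its final rank is thus $j$ or $N+1-j$. At most two exchanged robots satisfy this. By (4),
$$
N/4\le N/2-2\le16s(\epsilon N+2T)\le N/8+32sT,
$$
which gives $T\ge N/(256s)$. ∎

**Corollary 1.** *For $0<\epsilon<r\le d$, let $T^*$ be the supremum of the optimal times in Problem 1, over all $N$ and all commands satisfying Assumptions 1 and 2. Then*
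$$
\frac1{512}\cdot\frac r\epsilon\cdot\frac dv\ \le\ T^*\ \le\ \frac{Chv}{r}\cdot\frac r\epsilon\cdot\frac dv .
$$
*The factor $hv/r$ does not depend on $N$, $d$ or $\epsilon$. It equals $3/2$ when $\bar u\ge(8\lambda/(3r)+c)v^2$.*

*Proof.* Combine Theorems 1 and 2 with Proposition 1. For $\epsilon>r/8$, a translation by $d$ gives the lower bound. ∎

Proposition 2 and Theorem 1 carry the main message. Whether a link is dispensable can depend on robots arbitrarily far away, and the planner never has to decide this. It gives up a link only after it has found a nearby cycle or supplied a squad. Step 4 shows that the squads needed for this caution are few enough to be drawn from the margin. The swarm thereby reaches every formation allowed by Assumption 1 from local data. By Theorem 2, global information would not improve the worst-case order of the time.

## IV. Conclusions

This paper has determined the worst-case time cost of connectivity for formation commands to point robots in free space. If both formations have range margin $\epsilon$ and displacements are at most $d\ge r$, the optimal slowdown is of order $r/\epsilon$, uniformly in the size of the swarm. It is attained under bounded actuation with information radius $O(dr/\epsilon)$. For small margins, a size-independent time requires $\Omega(r/\epsilon)$ tree switches.

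The construction is a synchronized feedforward plan, lets robots coincide, and has large constants. It concerns commanded formations, and does not replace the force-driven stability analysis of [4]. Collision avoidance, obstacles, heterogeneous radii and asynchronous execution remain open.

## References

[1] D. Lee, A. Franchi, H. I. Son, C. Ha, H. H. Bülthoff and P. Robuffo Giordano, "Semiautonomous haptic teleoperation control architecture of multiple unmanned aerial vehicles," *IEEE/ASME Trans. Mechatronics*, vol. 18, 2013.

[2] S. G. Lee, Y. Diaz-Mercado and M. Egerstedt, "Multirobot control using time-varying density functions," *IEEE Trans. Robotics*, vol. 31, 2015.

[3] D. Zhou and M. Schwager, "Assistive collision avoidance for quadrotor swarm teleoperation," *Proc. IEEE ICRA*, 2016.

[4] Y. Yang, D. Constantinescu and Y. Shi, "Connectivity-preserving swarm teleoperation with a tree network," arXiv:1810.08267, 2018.

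[5] Y. Yang, Y. Shi and D. Constantinescu, "Connectivity-preserving swarm teleoperation over a tree network with time-varying delays," arXiv:1907.07668, 2019.

[6] Y. Purswani, S. Agarwal and A. Tiwari, "Safety and connectivity certificates for finite-time formation transitions," arXiv:2611.13927, 2026.

[7] P. Robuffo Giordano, A. Franchi, C. Secchi and H. H. Bülthoff, "A passivity-based decentralized strategy for generalized connectivity maintenance," *Int. J. Robotics Research*, vol. 32, 2013.

[8] M. Schuresko and J. Cortés, "Distributed tree rearrangements for reachability and robust connectivity," *SIAM J. Control Optim.*, vol. 50, 2012.

[9] S. A. Deshpande, B. T. Edwards and J. P. How, "Dispersive tree agreements for multi-robot coordination," arXiv:2610.31540, 2026.

[10] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," *SIAM J. Comput.*, vol. 48, 2019.

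[11] S. P. Fekete, P. Keldenich, R. Kosfeld, C. Rieck and C. Scheffer, "Connected coordinated motion planning with bounded stretch," arXiv:2109.12381, 2021.

[12] S. P. Fekete, P. Kramer, C. Rieck, C. Scheffer and A. Schmidt, "Efficiently reconfiguring a connected swarm of labeled robots," arXiv:2209.11028, 2022.

[13] M. Sekanina, "On an ordering of the set of vertices of a connected graph," *Publ. Fac. Sci. Univ. Brno*, no. 412, 1960.

[14] P. E. Haxell, "A note on vertex list colouring," *Combin. Probab. Comput.*, vol. 10, 2001.

[15] P. Hall, "On representatives of subsets," *J. London Math. Soc.*, vol. 10, 1935.

[16] R. Levi, D. Ron and R. Rubinfeld, "Local algorithms for sparse spanning graphs," *Algorithmica*, vol. 82, 2020.

[17] L. Few, "The shortest path and the shortest road through $n$ points," *Mathematika*, vol. 2, 1955.
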